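\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\alg}{\textsc{PS-ol}}

\title{The Price of Hidden Opponents in Factored Markov Games}
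\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a tabular Markov game, a learner can achieve $\sqrt K$ regret against the minimax value over $K$ episodes without observing its opponents' actions, however many opponents there are. We show that this fails when the state consists of $n$ locally interacting components and the regret must be polynomial in $n$, and we determine the rate that replaces it. Against a hidden opponent with $B\ge2$ actions, the minimax regret in factored Markov games is $K^{B/(B+2)}$, up to logarithms and factors that are polynomial for fixed $B$ and fixed in-degree. The upper bound needs neither knowledge of the dependency graph nor any identifiability assumption. Against $m$ opponents with two identifiable actions each, who steer one component apiece, the rate is $K^{(m+1)/(m+3)}$. Learning can then take $2^{\Omega(m)}$ episodes even if every action is displayed correctly with probability $0.99$, whereas polynomially many episodes suffice when the actions are observed exactly.
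\end{abstract}

\section{Introduction}

An agent that shares its environment with others often sees what happens without seeing what the others did. \citet{tian2021} formalized this situation as online learning in an \emph{unknown} Markov game (MG), as opposed to an \emph{informed} MG, where the opponents' actions are revealed. They asked whether sublinear regret against the minimax value is possible, and whether it can be independent of the number $B$ of joint actions of the opponents. Their algorithm achieves both, with regret $\tilde O(K^{2/3})$, and \citet{liu2026b} recently improved the rate to $\tilde O(\sqrt K)$. These results suggest that hiding the opponents costs little, and that their number does not matter.

Both bounds, however, are polynomial in the number of states. If each opponent has a state of its own, such as a position or a queue length, that number is exponential in the number of opponents. The classical remedy is a \emph{factored} model, in which the state has $n$ components and each component depends on a few others. Factored Markov decision processes (MDPs) can be learned with regret $\poly(n)\sqrt K$ \citep{osband2014}, and the same argument works for informed factored MGs.

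That argument breaks down in unknown MGs. An opponent may react to all $n$ components, so the dynamics seen by our player are not factored, and the local transition probabilities cannot be estimated from them. The two questions of \citet{tian2021} therefore arise again.
\begin{center}
\textbf{Q1.}~~\emph{Can the regret be sublinear in $K$ and polynomial in the number of components?}\\[3pt]
\textbf{Q2.}~~\emph{How does the best such regret depend on the opponents' action spaces?}
\end{center}

\textbf{Contributions.} We answer both questions by finding the minimax exponent of $K$.
\begin{itemize}
\item \emph{One opponent.} For every fixed $B\ge2$ and every fixed in-degree, regret $\tilde O(K^{B/(B+2)})$ is achievable in all factored MGs, with polynomial dependence on the other parameters (Theorem~\ref{thm:main}). The opponent may influence every component, and the dependency graph may be unknown. The exponent cannot be improved (Theorem~\ref{thm:lower}). Hiding a binary action leaves the exponent at $1/2$, and hiding a ternary action raises it to $3/5$.
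\item \emph{Many opponents.} Suppose that opponent $i$ has $B_i$ identifiable actions and steers its own component. Then the minimax exponent is $(d+1)/(d+3)$ with $d=\sum_i(B_i-1)$ (Theorems~\ref{thm:lower} and~\ref{thm:multi}). It is governed by the sum of the action counts, although the opponents may correlate their actions.
\item \emph{An exponential separation.} There are fully observed games with $m$ opponents, binary actions and $O(m)$ binary components that take $\poly(m)$ episodes to learn in the informed setting and $2^{\Omega(m)}$ episodes in the unknown setting (Corollary~\ref{cor:lower} and Proposition~\ref{prop:informed}).
\end{itemize}
To our knowledge, these are the first regret bounds for unknown factored MGs that are polynomial in $n$. They are statistical: our algorithm is not computationally efficient. Planning is already intractable in known factored MDPs \citep{mundhenk2000}.

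\subsection{Related work}

\textbf{Online MGs.} \citet{brafman2002} and \citet{xie2020} compete with the minimax value in informed MGs. For unknown tabular MGs, the rate of \citet{tian2021} was made adaptive by \citet{liu2026a} and optimal by \citet{liu2026b}. \citet{appel2025} develop a decision-estimation coefficient for models that specify convex sets of outcome distributions, and apply it to tabular robust MDPs and robust linear bandits. Like them, we measure the error of a model by the distance from a forecast to such a set. \citet{liu2022} prove that hidden opponents cause exponential hardness in partially observable games. In our games the state is fully observed.

\textbf{Factored models.} Efficient exploration in factored MDPs goes back to \citet{kearns1999}. Regret bounds are given by \citet{osband2014} and \citet{tian2020}, and by \citet{rosenberg2021} for unknown graphs. \citet{ni2023} study MGs with factored transitions in self-play, where all actions are observed.

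\textbf{Posterior sampling and star numbers.} Our reduction combines the information-theoretic analysis of posterior sampling \citep{russo2016} with minimax duality \citep{bubeck2015,lattimore2019}. The complexity measure that it uses is a variant, for set-valued models, of the star number \citep{hanneke2015,foster2021a}. \citet{foster2021b} use star numbers to bound regret for single-valued models. Our main technical work is to bound this measure for factored games.

\textbf{Geometry and moments.} Hiding a small cap of a convex surface is a familiar source of bandit lower bounds \citep{dong2021}. Our count of points in convex position uses the projection argument of \citet{dudley1974}. The same geometry gives the exponent $(d+1)/(d+3)$ in an upper bound of \citet{fishelson2025} for swap regret. Lemma~\ref{lem:moments} belongs to the family of results that identify mixtures of product distributions from low-order moments \citep{chen2019}. We need a version that is linear in the error, and we prove it directly.

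\section{Background and problem setup}
\label{sec:setup}

We begin with two players. Section~\ref{sec:multi} treats several opponents.

\subsection{Factored Markov games: setup and notation}

\paragraph{Model.} Write $[n]=\{1,\dots,n\}$, and let $\Delta(\cdot)$ denote the probability simplex. An MG has a horizon $H$, a finite state space $\cX$, an action set $\cA$ of size $A$ for our player, and an action set $\cB$ of size $B\ge2$ for the opponent. At step $h$ both players see the state $x$ and act simultaneously. Our player receives $r_h(x,a)\in[0,1]$, and the next state is drawn from $\PP_h(\cdot\mid x,a,b)$.

The game is \emph{factored with in-degree $D\ge1$} if $\cX=\cX_1\times\dots\times\cX_n$ with $|\cX_i|\le L$, and
\begin{equation}\label{eq:factored}
\PP_h(x'\mid x,a,b)=\prod_{i=1}^nP_{h,i}\bigl(x'[i]\bigm|x[S_{h,i}],a,b\bigr),\qquad|S_{h,i}|\le D .
\end{equation}
Here $x[S]$ is the restriction of $x$ to $S\subseteq[n]$, and $S_{h,i}$ is the \emph{scope} of component $i$. The returns are known. An unknown local return, possibly depending on $b$, is modeled by a binary component with that mean, whose value is paid one step later.

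For any $\nu\in\R^{\cB}$, possibly with negative entries, we write $\PP_h(\cdot\mid x,a,\nu)=\sum_b\nu(b)\PP_h(\cdot\mid x,a,b)$. The Euclidean norm is $|\cdot|$. Throughout, $\Gamma=2nLAB$ and $\iota=\log(\Gamma HK)$.

\paragraph{Optimality.} Backward induction gives every game $M$ a minimax value $V^M_h:\cX\to[0,H]$, with $V^M_{H+1}=0$, and a maximin Markov policy $\mu^M$. For all $h$, $x$ and $\nu\in\Delta(\cB)$,
\begin{equation}\label{eq:bellman}
V_h^M(x)\le\sum_a\mu_h^M(a\mid x)\Bigl[r_h(x,a)+\sum_{x'}\PP^M_h(x'\mid x,a,\nu)V^M_{h+1}(x')\Bigr].
\end{equation}

\subsection{Problem setup}

A game $M$ is played for $K$ episodes. Our player knows the state and action spaces, the returns, $D$, $H$ and $K$. It does not know the kernels or the scopes. It observes all states and its own actions, and in the \emph{unknown} setting it observes nothing else. In the \emph{informed} setting it also sees $b_h$ after each step.

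The opponent knows $M$ and our algorithm. It chooses the initial states $x_1^k$ and its own actions as arbitrary, possibly random, functions of the past play. We use the regret of \citet{tian2021}, in expectation:
\[
\Regret(K)=\E\sum_{k=1}^K\Bigl(V_1^M(x_1^k)-\sum_{h=1}^Hr_h(x_h^k,a_h^k)\Bigr).
\]

\section{Statistical hardness of unknown factored MGs}
\label{sec:lower}

We state the lower bound for $m\ge1$ opponents, whose joint action is $b=(b_1,\dots,b_m)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $B_1,\dots,B_m\ge2$ satisfy $d=\sum_i(B_i-1)\ge2$. Let $\ell\ge1$ be an integer and let $0<\delta\le1/4$. There is a family of factored MGs with common scopes, with $A=D=2$, $L=\max_iB_i$ and $n,H=O(d\ell)$, that has the following properties.
\begin{enumerate}
\item Opponent $i$ has $B_i$ actions. Its action enters only the kernel of component $i$, whose next value equals that action with probability at least $1-\delta$.
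\item For every $K$ and every algorithm for the unknown setting, there are a game in the family and a fixed joint Markov policy of the opponents such that
\[
\Regret(K)\ge\frac1{51}\min\Bigl\{\frac{\delta K}{d\,4^{\ell}},\ \sqrt{\delta\,2^{\ell(d-1)}K}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

The choices $\ell=\lceil\log_2(\delta K)/(d+3)\rceil$ and $\ell=1$ give the two parts of the following corollary.

\begin{corollary}\label{cor:lower}
\emph{(a)} If $\delta K\ge2$, then games with $n,H=O(d+\log K)$ force
\[
\Regret(K)\ge\frac{(\delta K)^{(d+1)/(d+3)}}{204\,d}.
\]
\emph{(b)} With $m\ge2$ binary opponents, games with $n,H=O(m)$ and $L=2$ force $\Regret(K)\ge\delta K/(204m)$ for every $K\le2^{m-1}$.
\end{corollary}

For one opponent we have $d=B-1$. Part (a) then says that any bound of the form $\poly(n,H)K^\beta$ has $\beta\ge B/(B+2)$. For $B=2$ the same conclusion is the usual $\sqrt K$ lower bound for two-armed bandits. There is no conflict with the tabular $\sqrt K$ rate, whose prefactor is exponential in $n$.

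Here is the idea; the proof is in Appendix~\ref{app:lower}. The opponents have $d$ moves besides staying idle. Each move fails with a small unknown probability, and a failed move looks like idling. The opponents can therefore exaggerate any weighted average of the failure odds, but they cannot understate it. Our player writes a guess for the vector of odds into the state, and the returns implement a bet that is safe if the guess is right. The candidate vectors lie on a strictly convex surface. For each wrong guess there is then a weighted average on which the opponents can win the bet while revealing nothing about the truth. This leaves a bandit problem with about $\epsilon^{-(d-1)/2}$ arms and gap $\epsilon$.

The opponents need not communicate during play, since they can draw a deterministic Markov policy profile for each episode in advance. The hardness disappears when their actions are observed.

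\begin{proposition}[Informed games]\label{prop:informed}
Suppose it is known on which variables each local kernel depends, and that these variables take at most $Z$ joint values. In the informed setting, there is an algorithm with $\Regret(K)=\tilde O(nH^2\sqrt{LZK})$.
\end{proposition}

This is the standard optimistic analysis \citep{osband2014,xie2020}, which we recall in Appendix~\ref{app:lower}. In the games of Corollary~\ref{cor:lower}(b), an average regret of $\delta/(300m)$ thus takes $\poly(m,1/\delta)$ episodes in the informed setting and more than $2^{m-1}$ episodes in the unknown setting.

\section{The \alg{} algorithm}
\label{sec:alg}

Let $\cM$ be a finite class of games with common spaces and returns. A \emph{scenario} is a game in $\cM$ together with a deterministic strategy of the opponent for all $K$ episodes. The set $\Omega$ of scenarios is finite.

For a prior $\pi$ on $\Omega$, let $\mathrm{PS}(\pi)$ be posterior sampling. After seeing the initial state of an episode, it draws a game $\tilde M$ from the posterior and follows $\mu^{\tilde M}$ for that episode. After a history of probability zero it plays arbitrarily. Let $\mathcal R(\pi,s)$ be its regret in scenario $s$. Algorithm~\ref{alg:ps} runs posterior sampling from a random prior that is chosen to protect against every scenario.

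\begin{algorithm}[h]
\caption{Posterior Sampling for Online Learning (\alg)}\label{alg:ps}
\begin{algorithmic}[1]
\State \textbf{Require:} a finite class $\cM$ and the number of episodes $K$
\State $J\gets\lceil2K^2H^2\log|\Omega|\rceil$, \quad $\eta_0\gets\sqrt{2\log|\Omega|/J}\,/(KH)$
\For{$l=1,\dots,J$} \Comment{computed before play}
\State $\pi_l(s)\propto\exp\bigl(\eta_0\sum_{l'<l}\mathcal R(\pi_{l'},s)\bigr)$ for $s\in\Omega$
\EndFor
\State Draw $l$ uniformly from $[J]$ and run $\mathrm{PS}(\pi_l)$ for $K$ episodes
\end{algorithmic}
\end{algorithm}

For a class of factored MGs, we take $\cM$ to be the following \emph{net}. For each choice of scopes, cut the range of every local probability into intervals of length $1/(nLK^2H^2)$. Keep one game of the class from each resulting cell that contains one.

\begin{theorem}[Regret bound]\label{thm:main}
Run \alg{} on the net of all factored MGs with in-degree $D$. In every such game and against every opponent,
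\[
\Regret(K)\le\Gamma^{O(DB)}\,H^{5/2}\,\iota^4\,K^{B/(B+2)},
\]
where $O(\cdot)$ hides an absolute constant.
\end{theorem}

Together with Corollary~\ref{cor:lower}, this determines the minimax exponent for every $B\ge2$ and $D\ge2$. Note that $B$ counts the joint actions available at one step. If any number of opponents take turns making binary moves, then $B=2$ and the regret is $\tilde O(\sqrt K)$ with polynomial factors.

\paragraph{Stars.} Theorem~\ref{thm:main} follows from a bound that holds for every finite class, factored or not. A \emph{forecast} is a triple $\omega=(x,\mu,(Q_a)_{a\in\cA})$ with $x\in\cX$, $\mu\in\Delta(\cA)$ and $Q_a\in\Delta(\cX)$. Its \emph{conflict} with a game $M$ at step $h$ is
\[
\phi_h(M,\omega)=\min_{\nu\in\Delta(\cB)}\sum_a\mu(a)\,\bigl\|Q_a-\PP^M_h(\cdot\mid x,a,\nu)\bigr\|_1\ \in[0,2].
\]
It measures how far the forecast is from anything the opponent could produce in $M$.

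\begin{definition}
Let $t>0$ and $\Lambda\ge1$. A \emph{$(t,\Lambda)$-star} is a family of pairs $(M_j,\omega_j)$ such that, for some step $h$,
\[
\phi_h(M_j,\omega_j)>t\quad\text{for all }j,\qquad\phi_h(M_j,\omega_k)\le t/\Lambda\quad\text{for all }j\ne k .
\]
\end{definition}

\begin{theorem}[Regret from star size]\label{thm:star}
Let $\epsilon\in(0,1]$ and $\Lambda,N\ge1$. Suppose that every $(t,\Lambda)$-star with games in $\cM$ and $t\ge\epsilon$ has at most $N$ members. Then, in every game of $\cM$ and against every opponent, \alg{} satisfies
\[
\Regret(K)\le H^2\Bigl(\epsilon K+6\Lambda\log(2/\epsilon)\sqrt{NK\log|\cM|}\Bigr)+1 .
\]
\end{theorem}

\section{Multi-player general-sum games}
\label{sec:multi}

Now let there be $m$ opponents with action sets $[B_1],\dots,[B_m]$, where $B_i\ge2$, and with arbitrary returns of their own. Following \citet{tian2021}, we compete with the value that our player can guarantee against all of them together.

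Theorem~\ref{thm:main} applies with $B=\prod_iB_i$. For binary opponents its exponent is $1-\Theta(2^{-m})$, while the lower bound has exponent $1-\Theta(1/m)$. We close this gap when each opponent steers its own component.

\begin{definition}
A factored MG has \emph{separate $\alpha$-identifiable opponents}, where $\alpha>0$, if the following hold.
\begin{enumerate}
\item For $i>m$, the kernel $P_{h,i}$ does not depend on $b$. For $i\le m$, it depends on $b$ only through $b_i$.
\item For all $i\le m$ and all $h,x,a$, the $|\cX_i|\times B_i$ matrix with columns $P_{h,i}(\cdot\mid x[S_{h,i}],a,b_i)$ has full column rank and smallest singular value at least $\alpha$.
\end{enumerate}
\end{definition}

The second requirement is a quantitative form of the individual full rank condition of \citet{fudenberg1994}. It says that an opponent's mixed action could be recovered from the law of its component if the kernel were known.

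\begin{theorem}[Regret bound with several opponents]\label{thm:multi}
Fix $B_1,\dots,B_m$, $L$, $D$ and $\alpha$, and let $d=\sum_i(B_i-1)$. Run \alg{} on the net of all factored MGs with in-degree $D$ and separate $\alpha$-identifiable opponents. In every such game and against all opponents,
\[
\Regret(K)\le\poly(n,A,H,\log K)\;K^{(d+1)/(d+3)},
\]
where the polynomial depends only on the fixed parameters.
\end{theorem}

The games of Theorem~\ref{thm:lower} belong to this class with $\alpha=1/(2\sqrt L)$, so the exponent is again optimal. For one, two, three and four binary opponents it equals $1/2$, $3/5$, $2/3$ and $5/7$.

\section{Proof sketch of Theorem~\ref{thm:main}}
\label{sec:sketch}

The full proofs of the upper bounds are in Appendices~\ref{app:star}--\ref{app:multi}.

\paragraph{From regret to stars.} Posterior sampling incurs regret when the Bayesian forecast conflicts with the sampled game. It gains information when the forecast conflicts with an independent sample. A weighted form of Tur\'an's theorem compares these two events, at a cost given by the size of the largest star.

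\paragraph{Removing the state.} The members of a star may sit at exponentially many different states. We set one game $M_0$ aside. Every other forecast $\omega_j$ is then close to the outcome of some mixed action $\nu_j$ in $M_0$. Comparing $M_j$ with $\omega_j$ now involves a signed combination of only $2B$ product distributions for each action of our player. All these combinations are controlled by $2B$ marginal probabilities, each involving fewer than $2B$ components. We color $j$ by these marginals and by the part of its state that they depend on. The number of colors is polynomial.

\paragraph{Counting one color.} The forecasts that $M_j$ can explain form a convex set. Since $M_j$ explains all other members of its color but not its own, $\nu_j$ is at distance $\Omega(t)$ from the convex hull of the others. A simplex of dimension $B-1$ holds only about $t^{-(B-2)/2}$ such points. Balancing $\epsilon K$ against $\sqrt{\epsilon^{-(B-2)/2}K}$ gives the exponent $B/(B+2)$.

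\section{Conclusion and Future Work}

In factored MGs, the action spaces of hidden opponents determine the exponent of the regret. That exponent is $B/(B+2)$ in general and $(d+1)/(d+3)$ for separate identifiable opponents. Two directions remain open.

\textbf{Prefactors.} The degree of the polynomial in Theorem~\ref{thm:main} grows with $B$, and we do not know whether it must. We also do not know the exponent for separate opponents who are not identifiable.

\textbf{Computation.} It would be useful to attain the optimal exponent with polynomially many calls to a planner for known factored games.

\appendix

\section{Proof of the lower bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Label the actions of opponent $i$ by $0,\dots,B_i-1$, and call $0$ \emph{idle}. The pairs $(i,b_i)$ with $b_i\ne0$ are the \emph{moves}. We number them $1,\dots,d$.

\paragraph{Geometry.} Let $W=\{0,2^{-\ell},\dots,1-2^{-\ell}\}^{d-1}$ and $N=|W|=2^{\ell(d-1)}\ge2$. For $w\in W$, define
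\[
\lambda^w=\delta\Bigl(w,\ 1-\frac{|w|^2}d\Bigr)\in[0,\delta]^d,\qquad
q^w=\frac1{s_w}\Bigl(\frac{2w}d,\ 1\Bigr)\in\Delta([d]),
\]
where $s_w\in[1,3]$ is the normalizing constant. For $\theta,w\in W$,
\[
\langle\lambda^\theta,q^w\rangle=\frac{\delta}{s_w}\Bigl(1+\frac{|w|^2-|w-\theta|^2}{d}\Bigr).
\]
Hence $\kappa_w:=\langle\lambda^w,q^w\rangle$ lies in $[\delta/3,\delta]$, and
\begin{equation}\label{eq:gap}
\langle\lambda^\theta,q^w\rangle\le\kappa_w-\frac{\delta}{3d\,4^\ell}\qquad\text{for }\theta\ne w .
\end{equation}
Set $p_w=\kappa_w/(1+\kappa_w)\in[\delta/4,1/5]$.

\paragraph{The games.} There is one game $M_\theta$ for each $\theta\in W$. Every episode starts with all components equal to $0$. At every step, component $i\le m$ becomes $0$ if opponent $i$ is idle. If that opponent plays move $j=(i,b_i)$, the move \emph{fails} with probability $\lambda^\theta_j/(1+\lambda_j^\theta)\le\delta$ and the component becomes $0$. Otherwise the move \emph{succeeds} and the component becomes $b_i$. This gives the first property.

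The inverse of this kernel matrix differs from the identity only by entries $\lambda_j^\theta$ on the diagonal and $-\lambda_j^\theta$ in one row. Its norm is at most $1+\delta+\delta\sqrt{L}\le2\sqrt L$, as claimed in Section~\ref{sec:multi}.

The remaining components are binary, and their kernels do not depend on $\theta$. In the first $\ell(d-1)$ steps, they store our player's actions as the binary digits of a point $w\in W$. Its later actions have no effect. The next step is \emph{critical}. After it, the game computes a random bit $\rho$, which is the only return of the episode:
\begin{itemize}
\item if exactly one move $j$ succeeded at the critical step, then $\rho$ has mean $(1-\lambda_j^w)/2$;
\item otherwise $\rho=1$.
\end{itemize}
A circuit with $O(d\ell)$ gates of fan-in two and coins of known bias computes $\rho$. Indeed, a bit with mean $w_j$ results from selecting the $t$-th digit of $w_j$ with probability $2^{-t}$, and $0$ with the remaining probability. A bit with mean $|w|^2/d$ results from choosing $j\in[d]$ uniformly and multiplying two independent bits with mean $w_j$, where $w_d:=0$. The success indicators and the remaining operations take $O(d)$ gates. Each gate or coin is a component that is evaluated at one step and keeps its value afterwards. The success indicators are all evaluated right after the critical step. Thus $D=2$ and $n,H=O(d\ell)$.

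\paragraph{The value is at least $1/2$.} Let our player write $w=\theta$. If all opponents are idle at the critical step, then $\rho=1$. If they play exactly one move $j$, then
\[
\E\rho=\frac{\lambda_j^\theta}{1+\lambda_j^\theta}+\frac{1}{1+\lambda_j^\theta}\cdot\frac{1-\lambda_j^\theta}2=\frac12 .
\]
If they play two or more moves, at least two succeed with probability at least $(1-\delta)^2>1/2$.

\paragraph{The opponents.} Let $Q_{w,p}$ be the following law for the outcome of the critical step. With probability $p$ no move succeeds, and with probability $(1-p)q^w_j$ only move $j$ succeeds. Under this law,
\begin{equation}\label{eq:mean}
\E\rho=p+(1-p)\frac{1-\kappa_w}2=\frac12+\frac{1+\kappa_w}2\,(p-p_w).
\end{equation}
In $M_\theta$, the opponents produce $Q_{w,p}$ by playing only move $j$ with probability $(1-p)q^w_j(1+\lambda^\theta_j)$, and staying idle otherwise. These probabilities sum to at most one exactly when
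\begin{equation}\label{eq:feasible}
p/(1-p)\ge\langle\lambda^\theta,q^w\rangle .
\end{equation}
Let $\epsilon=\min\{\delta/(6d\,4^\ell),\ \sqrt{\delta N/(40K)}\}$, so that $\epsilon\le p_w$. The opponents read $w$ from the state. They produce $Q_{w,p_w}$ if $w=\theta$, and $Q_{w,p_w-\epsilon}$ if $w\neq\theta$. They are idle at all other steps. In the first case \eqref{eq:feasible} holds with equality. In the second it follows from \eqref{eq:gap}, because $p\mapsto p/(1-p)$ is $2$-Lipschitz on $[0,1/5]$.

Let $T_\theta$ be the number of episodes with $w=\theta$. By \eqref{eq:mean}, the regret in $M_\theta$ is at least $\frac\epsilon2(K-\E_\theta T_\theta)$.

\paragraph{Change of measure.} Let $P_\theta$ be the law of our player's observations in $M_\theta$. Let $P_\circ$ be their law when the critical outcome has law $Q_{w,p_w-\epsilon}$ for every $w$. This reference law does not depend on $\theta$. By the chain rule,
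\[
\KL(P_\circ\|P_\theta)\le\E_\circ[T_\theta]\,\frac{\epsilon^2}{p_\theta(1-p_\theta)}\le\frac{5\epsilon^2}\delta\,\E_\circ[T_\theta].
\]
Since $\sum_\theta T_\theta=K$, the inequalities of Pinsker and Jensen give
\[
\frac1N\sum_\theta\E_\theta T_\theta\le\frac KN+K\sqrt{\frac{5\epsilon^2K}{2\delta N}}\le\frac{3K}4 .
\]
Some $\theta$ therefore has regret at least $\epsilon K/8$. This proves the theorem, since $8\sqrt{40}<51$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:informed}]
In the informed setting, each step yields one sample from every local kernel at a known input. With probability at least $1-1/K$, every empirical local distribution based on $c$ samples has $\ell_1$ error at most $e(c)=\tilde O(\sqrt{L/\max\{1,c\}})$. In each episode, choose the game with the largest value at $x_1^k$ among those consistent with these bounds, and play its maximin policy.

Suppose that the true game is consistent too. By \eqref{eq:bellman}, the regret of the episode is at most $2H\,\E\sum_{h,i}e(c_{h,i})$, where $c_{h,i}$ is the current count of the input that occurs for $(h,i)$. For each $(h,i)$, these terms sum to $\tilde O(\sqrt{LZK})$ over the episodes. The failure event adds at most $H$.
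\end{proof}

\section{Proof of Theorem~\ref{thm:star}}
\label{app:star}

\begin{lemma}[Decoupling]\label{lem:decouple}
Assume the hypothesis of Theorem~\ref{thm:star}. Let $(M,\omega)$ be a random pair with finite support and $M\in\cM$. Let $M'$ be a copy of $M$ that is independent of the pair. Then
\[
\E\,\phi_h(M,\omega)\le\epsilon+\Lambda\log(2/\epsilon)\sqrt{2N\,\E\,\phi_h(M',\omega)^2}.
\]
\end{lemma}

\begin{proof}
Fix $t\ge\epsilon$. Form a graph on the atoms $u=(M_u,\omega_u)$ with $\phi_h(M_u,\omega_u)>t$, and let $p_u$ be their probabilities. Write $u\sim v$ if $\phi_h(M_u,\omega_v)>t/\Lambda$ or $\phi_h(M_v,\omega_u)>t/\Lambda$. In particular, $u\sim u$. Distinct, pairwise nonadjacent atoms form a star, so there are at most $N$ of them.

For such a graph, the theorem of \citet{motzkin1965} states that $\sum_{u\sim v}p_up_v\ge(\sum_up_u)^2/N$, where the sum runs over ordered pairs and includes $u=v$. Therefore
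\[
\Pr[\phi_h(M,\omega)>t]^2\le2N\Pr[\phi_h(M',\omega)>t/\Lambda]\le\frac{2N\Lambda^2}{t^2}\,\E\,\phi_h(M',\omega)^2 .
\]
Take square roots and integrate over $t\in[\epsilon,2]$.
\end{proof}

Let $\Hel(P,Q)=|\sqrt P-\sqrt Q|$. Recall that $\|P-Q\|_1\le2\Hel(P,Q)$ and $\Hel^2(P,Q)\le\KL(P\|Q)$. For two laws of a pair $(U,Y)$, and any choice of conditional laws at null values of $U$,
\begin{equation}\label{eq:hel}
\E_{U\sim Q}\Hel^2(P_{Y|U},Q_{Y|U})\le4\Hel^2(P,Q).
\end{equation}
Indeed, the left side equals $\Hel^2(Q_UP_{Y|U},Q)$, and $\Hel(Q_UP_{Y|U},P)=\Hel(Q_U,P_U)\le\Hel(Q,P)$. The triangle inequality gives \eqref{eq:hel}.

\begin{proof}[Proof of Theorem~\ref{thm:star}]
We first bound the regret of $\mathrm{PS}(\pi)$ when the scenario is drawn from $\pi$. Let $M$ be its game. Fix an episode $k$, and condition on all that our player has seen, including $x_1^k$.

For a partial trajectory $\tau_h=(x_1,a_1,\dots,x_h)$, let $\bar P(\cdot\mid\tau_h,a)$ be the conditional law of the next state when our player chooses $a$. Let $P^M(\cdot\mid\tau_h,a)$ be the same law conditioned also on $M$. Neither depends on our player's policy. The opponent moves without seeing $a_h$, so
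\begin{equation}\label{eq:mixed}
P^M(\cdot\mid\tau_h,a)=\PP_h^M(\cdot\mid x_h,a,\nu^M_{\tau_h})\qquad\text{for all }a,
\end{equation}
where $\nu_{\tau_h}^M$ is the conditional law of $b_h$ given $M$ and $\tau_h$. For trajectories that are null given $M$, choose $\nu^M_{\tau_h}$ arbitrarily and use \eqref{eq:mixed} as the definition. Let $\bar P_\mu$ and $P^M_\mu$ be the resulting laws of the trajectory under a policy $\mu$. Then $\bar P_\mu=\E_MP^M_\mu$.

\emph{Regret.} Let $\tilde M$ be the sampled game, let $\mu=\mu^{\tilde M}$, and define the forecast $\omega_h=(x_h,\mu_h(\cdot\mid x_h),(\bar P(\cdot\mid\tau_h,a))_a)$. Applying \eqref{eq:bellman} to the minimizer in the definition of $\phi_h$ gives
\[
V_h^{\tilde M}(x_h)\le\E\bigl[r_h+V^{\tilde M}_{h+1}(x_{h+1})\bigm|\tilde M,\tau_h\bigr]+H\phi_h(\tilde M,\omega_h).
\]
The games $\tilde M$ and $M$ have the same law. Telescoping therefore bounds the expected regret of the episode by $H\sum_h\E\,\phi_h(\tilde M,\omega_h)$.

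\emph{Information.} Let $M'$ be another draw from the posterior at the start of the episode, independent of $\tilde M$ and of the trajectory. By \eqref{eq:mixed}, Jensen's inequality and \eqref{eq:hel},
\[
\E\,\phi_h(M',\omega_h)^2\le\E\bigl\|\bar P(\cdot\mid\tau_h,a_h)-P^{M'}(\cdot\mid\tau_h,a_h)\bigr\|_1^2\le16\,\E\,\KL\bigl(P^{M'}_{\mu}\,\big\|\,\bar P_{\mu}\bigr)=16I_k .
\]
Here $I_k$ is the mutual information between $M$ and the trajectory, given $\tilde M$ and the past. By the chain rule, $\sum_k\E I_k\le\log|\cM|$. Lemma~\ref{lem:decouple} and the Cauchy--Schwarz inequality yield, for every prior $\pi$,
\begin{equation}\label{eq:bayes}
\E_{s\sim\pi}\mathcal R(\pi,s)\le H^2\Bigl(\epsilon K+6\Lambda\log(2/\epsilon)\sqrt{NK\log|\cM|}\Bigr).
\end{equation}

\emph{Removing the prior.} The priors $\pi_l$ are the iterates of exponential weights with gains $\mathcal R(\pi_l,\cdot)\in[-KH,KH]$. Their average regret is at most $2KH\sqrt{\log|\Omega|/(2J)}\le1$ \citep[Theorem~2.2]{cesa2006}. That is,
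\[
\max_{s\in\Omega}\frac1J\sum_l\mathcal R(\pi_l,s)\le\frac1J\sum_l\E_{s\sim\pi_l}\mathcal R(\pi_l,s)+1 .
\]
The left side is the worst-case regret of \alg{}, because randomized opponents are mixtures of deterministic ones. Now apply \eqref{eq:bayes}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Stars in factored games}

\begin{lemma}[Low-order marginals]\label{lem:moments}
Let $\sigma$ be a signed combination of $k$ product distributions on at most $n$ coordinates, each with at most $L$ values. Suppose that $|\sigma(x[I]=v)|\le e$ for all $v$ and all $I$ with $0\le|I|<k$. Then $\|\sigma\|_1\le(3nL)^{k-1}e$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, take $I=\emptyset$. For $k\ge2$, write $\sigma=\sum_{l\le k}c_l\bigotimes_ip_l^i$, and let $\sigma_{\ge i}$ be its marginal on the coordinates from $i$ onwards. Define the hybrids $\rho_i=p_k^1\otimes\dots\otimes p_k^{i-1}\otimes\sigma_{\ge i}$. The first hybrid is $\sigma$. The last is a distribution times the total mass of $\sigma$, so its norm is at most $e$.

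We have $\|\rho_i-\rho_{i+1}\|_1=\sum_v\|\sigma_{i,v}\|_1$, where
\[
\sigma_{i,v}=\sigma_{\ge i}(v,\cdot)-p_k^i(v)\,\sigma_{\ge i+1}=\sum_{l<k}c_l\bigl(p_l^i(v)-p_k^i(v)\bigr)\bigotimes_{i'>i}p_l^{i'} .
\]
This is a combination of $k-1$ products. Its marginals on fewer than $k-1$ coordinates have entries at most $2e$ in absolute value. Hence $\|\sigma\|_1\le e+nL\cdot2e(3nL)^{k-2}\le(3nL)^{k-1}e$.
\end{proof}

We will use \emph{barycentric spanners} \citep{awerbuch2008}. Every finite set of vectors in $\R^k$ has a subset of size at most $k$ such that all of the vectors are combinations of this subset with coefficients in $[-1,1]$. To see this, take a basis of maximum volume and apply Cramer's rule.

Now fix a $(t,\Lambda)$-star of factored games at step $h$, with $\Lambda\ge2$. Index it by $j=0,1,2,\dots$, write $\omega_j=(x_j,\mu_j,Q_j)$, and put $\eta=t/\Lambda\le1$. For $F=(F_a)_a$, let $\|F\|_{(k)}=\sum_a\mu_k(a)\|F_a\|_1$. Let $\PP^j_k\nu=(\PP_h^{M_j}(\cdot\mid x_k,a,\nu))_a$. For $j\ne k$, choose $\nu_{jk}\in\Delta(\cB)$ with
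\begin{equation}\label{eq:off}
\|Q_k-\PP^j_k\nu_{jk}\|_{(k)}\le\eta ,
\end{equation}
and abbreviate $\nu_k=\nu_{0k}$. Finally, let $C_0=9AB(3nL)^{2B-1}$.

\begin{lemma}[Transfer between states]\label{lem:transfer}
The indices $j\ge1$ can be colored with at most
\[
N_0=\bigl[A\,(2nL)^{6BD}\log_2(4/\eta)\bigr]^{2B}
\]
colors so that the following holds for every $j\ge1$. Let $(c_k)$ be real weights that sum to one and are supported on indices $k\ne j$ of the same color as $j$. Then
\[
\Bigl\|Q_j-\PP^j_j\sum_kc_k\nu_{jk}\Bigr\|_{(j)}\le\Bigl\|\nu_j-\sum_kc_k\nu_k\Bigr\|_1+C_0\|c\|_1\,\eta .
\]
\end{lemma}

\begin{proof}
A \emph{statistic} is a triple $s=(a,I,v)$, where $a\in\cA$, $I\subseteq[n]$ has $|I|<2B$, and $v$ assigns values to the components in $I$. For each $j$ it defines a linear functional on $\R^{\cB}\times\R^{\cB}$,
\[
F^j_s(\nu,\nu')=\mu_j(a)\Bigl[\PP_h^{M_0}\bigl(x'[I]=v\mid x_j,a,\nu\bigr)-\PP_h^{M_j}\bigl(x'[I]=v\mid x_j,a,\nu'\bigr)\Bigr].
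\]
Choose a list $\Sigma_j$ of $2B$ statistics whose functionals contain a barycentric spanner of all the $F^j_s$. For each $a$, the corresponding entry of $\PP^0_j\nu-\PP^j_j\nu'$ is a signed combination of $2B$ products, by \eqref{eq:factored}. Lemma~\ref{lem:moments} therefore gives, for all $\nu,\nu'\in\R^{\cB}$,
\begin{equation}\label{eq:span}
\|\PP^0_j\nu-\PP^j_j\nu'\|_{(j)}\le2AB(3nL)^{2B-1}\max_{s\in\Sigma_j}|F_s^j(\nu,\nu')| .
\end{equation}

The color of $j$ records the following data for each $s=(a,I,v)$ in $\Sigma_j$.
\begin{itemize}
\item The statistic $s$. There are at most $A(2nL)^{2B}$ choices.
\item The union $U$ of the step-$h$ scopes of the components in $I$, in both $M_0$ and $M_j$, together with $x_j[U]$. Since $|U|\le4BD$, there are at most $(2nL)^{4BD}$ choices.
\item The integer $\min\{\lfloor\log_2(1/\mu_j(a))\rfloor,\lceil\log_2(1/\eta)\rceil\}$. There are at most $\log_2(4/\eta)$ choices.
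\end{itemize}
This gives at most $N_0$ colors.

Let $k\ne j$ have the color of $j$, and let $s=(a,I,v)\in\Sigma_j$. Since $x_k[U]=x_j[U]$, replacing $x_j$ by $x_k$ does not change the bracket in $F_s^j$. Moreover, either $\mu_j(a)\le\eta$ or $\mu_j(a)\le2\mu_k(a)$. Two uses of \eqref{eq:off} give $\|\PP^0_k\nu_k-\PP^j_k\nu_{jk}\|_{(k)}\le2\eta$. In both cases, therefore, $|F^j_s(\nu_k,\nu_{jk})|\le4\eta$.

Put $\bar\nu=\sum_kc_k\nu_k$ and $\nu'=\sum_kc_k\nu_{jk}$. By linearity and \eqref{eq:span},
\[
\|\PP^0_j\bar\nu-\PP^j_j\nu'\|_{(j)}\le8AB(3nL)^{2B-1}\|c\|_1\eta .
\]
By \eqref{eq:off}, we also have $\|Q_j-\PP^0_j\bar\nu\|_{(j)}\le\eta+\|\nu_j-\bar\nu\|_1$. Add the two bounds and use $\|c\|_1\ge1$.
\end{proof}

\begin{lemma}[Points in convex position]\label{lem:convex}
Let $0<\rho\le2$. Suppose that each of $N$ points in the unit ball of $\R^k$ is at distance more than $\rho$ from the convex hull of the others. Then $N\le2k(8/\rho)^{(k-1)/2}$.
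\end{lemma}

\begin{proof}
Call the points $p_j$. There are unit vectors $g_j$ with $\langle g_j,p_j-p_l\rangle>\rho$ for all $l\ne j$. Choose $s_j\ge1$ so that $u_j=p_j+s_jg_j$ has norm $2$. Then $\langle u_j-u_l,p_j-p_l\rangle>|p_j-p_l|^2+2\rho$, which implies $|u_j-u_l|>\sqrt{8\rho}$.

The balls of radius $r=\sqrt{2\rho}\le2$ around the $u_j$ are thus disjoint. They lie in the shell with radii $2-r$ and $2+r$. Comparing volumes gives $N\le[(2+r)^k-(2-r)^k]/r^k\le2k(4/r)^{k-1}$.
\end{proof}

\subsection{The regret bound}

\paragraph{The net.} A factored game has at most $HnL^{D+1}AB$ local probabilities and at most $(n+1)^{DHn}$ choices of scopes. Hence $\log|\cM|\le\Gamma^{O(D)}H\iota$.

Replacing a game by its representative changes each transition law by at most $1/(2K^2H^2)$ in total variation. It therefore changes the law of the whole interaction by at most $1/(2KH)$, and each minimax value by at most $1/(2K^2)$. For any fixed algorithm and opponent, the regret changes by at most $2$. So it suffices to bound the regret on $\cM$.

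\paragraph{Star size.} Take $\Lambda=2C_0$, and color a $(t,\Lambda)$-star by Lemma~\ref{lem:transfer}. Suppose that $\nu_j$ is within $\ell_1$ distance $t/2$ of a convex combination $\sum_kc_k\nu_k$ of other points of its color. Then $\sum_kc_k\nu_{jk}\in\Delta(\cB)$, and the lemma gives $\phi_h(M_j,\omega_j)\le t/2+C_0\eta=t$. This contradicts the definition of a star.

Thus each $\nu_j$ is at Euclidean distance more than $t/(2\sqrt B)$ from the hull of the other points of its color. The simplex $\Delta(\cB)$ lies in a unit ball of dimension $B-1$. By Lemma~\ref{lem:convex}, the star has at most $1+2BN_0(16\sqrt B/t)^{(B-2)/2}$ members. For $t\ge\epsilon\ge1/K$, this is at most
\[
N=\Gamma^{O(DB^2)}\,\iota^{2B}\,\epsilon^{-(B-2)/2}.
\]

\paragraph{Conclusion.} By Theorem~\ref{thm:star}, for every $\epsilon\in[1/K,1]$,
\[
\Regret(K)\le H^2\Bigl(\epsilon K+\sqrt{XK\epsilon^{-(B-2)/2}}\Bigr)+3,\qquad X=\Gamma^{O(DB^2)}H\iota^{2B+3}\ge1 .
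\]
Let $\epsilon=(X/K)^{2/(B+2)}\ge1/K$. Then $\Regret(K)\le2H^2X^{2/(B+2)}K^{B/(B+2)}+3$. If $\epsilon>1$, the same bound follows from $\Regret(K)\le KH$. Since $X^{2/(B+2)}\le\Gamma^{O(DB)}H^{1/2}\iota^4$, Theorem~\ref{thm:main} follows. \qed

\section{Proof of Theorem~\ref{thm:multi}}
\label{app:multi}

For separate identifiable opponents, a conflict can be witnessed by a product of one test per opponent. Such products have only $d$ free parameters. The next lemma uses this in place of Lemma~\ref{lem:convex}.

\begin{lemma}[Product tests]\label{lem:product}
Let $q_1,\dots,q_N$ be distributions on $[B_1]\times\dots\times[B_m]$. For $j\in[N]$ and $i\in[m]$, let $\cC_{j,i}\subseteq\R^{B_i}$ be a closed convex cone that contains the nonnegative orthant. Define
\[
v_{jk}=\max\Bigl\{-\E_{y\sim q_k}\prod_{i=1}^m\xi_i(y_i)\ :\ \xi_i\in\cC_{j,i},\ \|\xi_i\|_\infty\le1\Bigr\}.
\]
Let $0<t<1$. If $v_{jj}>t$ for all $j$, and $v_{jk}\le t/2$ for all $j\ne k$, then $N\le C_d\,t^{-(d-1)/2}\log(2/t)$, where $C_d$ depends only on $d=\sum_i(B_i-1)$.
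\end{lemma}

\begin{proof}
We color the indices with this many colors and show that no two indices share a color.

\emph{Local description.} Fix $j$, and let $(\xi_i)$ attain $v=v_{jj}$. By homogeneity, each $\xi_i$ has an entry equal to $\pm1$. Choose one such entry for each $i$, and call their positions and signs the \emph{chart}. The other entries form a vector $\theta\in[-1,1]^d$. Let $f:\R^d\to\R$ be $\E_{q_j}\prod_i\xi_i(y_i)$, viewed as a function of those entries. Then $f(\theta)=-v$, and $g=\nabla f(\theta)$ satisfies $\|g\|_1\le m\le d$.

Adding $1$ to one entry keeps the factor in its cone and at most doubles its norm. Since $f$ is affine in each entry, maximality gives $-v+g_l\ge-2v$, that is, $g_l\ge-v$ for all $l\in[d]$. Write the positive part of $g$ as $\sigma p$, with $0\le\sigma\le d$ and $p\in\Delta([d])$. Expanding the product shows that, whenever $\|\zeta\|_\infty\le1/(7d)$,
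\begin{equation}\label{eq:taylor}
f(\theta+\zeta)\le-v+\langle g,\zeta\rangle+d^2\|\zeta\|_\infty^2\le-\tfrac67t+\sigma\langle p,\zeta\rangle+d^2\|\zeta\|_\infty^2 .
\end{equation}

\emph{Colors.} Let $\gamma=1/(144d^2)$. Let $s$ be the smallest of $\sqrt t,2\sqrt t,4\sqrt t,\dots$ that is at least $\sigma$. Then $s\le2d$, and either $s=\sqrt t$ or $\sigma>s/2$. Let $\Pi$ be the orthogonal projection onto $\one^\perp\subset\R^d$, and let $u=\Pi(\theta-\gamma sp)$, so that $|u|\le\sqrt d+1$. Partition the ball of this radius in $\one^\perp$ into $O_d(t^{-(d-1)/2})$ cells of diameter at most $\gamma\sqrt t$. The color of $j$ consists of its chart, $s$, and the cell of $u$. The number of colors is as claimed.

\emph{No color repeats.} Suppose that $j'\ne j$ has the same color, and mark its data with primes. Let $z=\Pi(\theta'-\theta)$ and $e=u'-u=z-\gamma s(p'-p)$. Then $|e|\le\gamma\sqrt t\le\gamma s$ and $|z|\le3\gamma s$. Also,
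\[
\langle p,\theta'-\theta\rangle+\langle p',\theta-\theta'\rangle=-\frac{\langle z-e,z\rangle}{\gamma s}\le2\beta,\qquad\text{where }\beta=\frac{|e|^2-|z|^2}{4\gamma s}.
\]
By symmetry we may assume that $\langle p,\theta'-\theta\rangle\le\beta$. Choose $c\ge0$ so that $\zeta=\theta'-\theta+c\one$ satisfies $\langle p,\zeta\rangle=\beta$. Then $\zeta=z+(\beta-\langle p,z\rangle)\one$. Since $|\beta|\le(|e|+3|z|)/4$,
\[
\|\zeta\|_\infty\le3|z|+|e|\le10\gamma s\le1/(7d).
\]
We claim that $\sigma\beta+d^2\|\zeta\|_\infty^2\le\gamma t$. If $s=\sqrt t$, the left side is at most $\gamma t/4+100d^2\gamma^2t\le\gamma t$. If $\sigma>s/2$, it is at most
\[
\frac{|e|^2}{4\gamma}-\frac{|z|^2}{8\gamma}+18d^2|z|^2+2d^2|e|^2\le\gamma t,
\]
because $18d^2=1/(8\gamma)$. By \eqref{eq:taylor}, $f(\theta+\zeta)\le-0.85\,t$.

The charts of $j$ and $j'$ agree, and $\theta+\zeta\ge\theta'$ entrywise. Hence the factors described by $\theta+\zeta$ lie in the cones $\cC_{j',i}$. The product of their sup-norms is at most $(1+1/(7d))^m\le\exp(1/7)$. After rescaling, $v_{j'j}\ge0.85\exp(-1/7)\,t>t/2$, a contradiction.
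\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $B=\prod_iB_i$.

\emph{Square kernels.} Let $T$ be the kernel matrix of an opponent $i$ for some $h,x,a$. Its rows span $\R^{B_i}$ and sum to $\one$, so $\one$ and some $B_i-1$ of the rows form a basis. Keep these $B_i-1$ outcomes apart and merge all the others. This defines a map $\psi_i:\cX_i\to[B_i]$ for which the merged $B_i\times B_i$ matrix is invertible.

The admissible matrices $T$ form a compact set. On it, the best smallest singular value over the finitely many maps $\psi_i$ is continuous and positive. We can therefore choose $\psi_i$ so that all entries of the inverse are bounded in absolute value by a constant $R=R(L,\alpha)\ge1$.

\emph{Colors.} Take $\Lambda=16AB^2R^mC_0$, and consider a $(t,\Lambda)$-star, with the notation of Appendix~\ref{app:main}. For each $j\ge1$, choose $a_j$ with $\mu_j(a_j)\ge1/A$. Choose maps $\psi_i$ for the kernel matrices of $M_j$ at $(h,x_j,a_j)$. Let $T_{j,i}$ be the merged matrices, and let $T_j=\bigotimes_iT_{j,i}$. Let $q_j$ be the law of $(\psi_i(x'[i]))_{i\le m}$ under the entry $a_j$ of $Q_j$.

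Refine the coloring of Lemma~\ref{lem:transfer} by recording also $a_j$, the maps $\psi_i$, the union $U$ of the step-$h$ scopes of components $1,\dots,m$ in $M_j$, and $x_j[U]$. This multiplies the number of colors by $\poly(n,A)$. Suppose that $k$ has the color of $j$, with $k=j$ allowed. Then $T_j\nu$ is the law of the merged outcomes in $M_j$ at $(x_k,a_k)$, and so
\begin{equation}\label{eq:merged}
\|q_k-T_j\nu\|_1\le A\,\|Q_k-\PP^j_k\nu\|_{(k)}\qquad\text{for all }\nu\in\R^{\cB}.
\end{equation}

In each color, set aside at most $B$ indices whose vectors $\nu_k$ form a barycentric spanner of that color. We apply Lemma~\ref{lem:product} to the remaining indices of the color, with
\[
\cC_{j,i}=\{\xi:\xi^\top T_{j,i}\ge0\},\qquad t'=\frac{t}{8BR^m}.
\]

\emph{Off the diagonal.} A product of tests from the cones $\cC_{j,i}$ has nonnegative mean under $T_j\nu_{jk}$. By \eqref{eq:off} and \eqref{eq:merged}, $v_{jk}\le A\eta\le t'/2$ for $k\ne j$.

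\emph{On the diagonal.} Write $\nu_j=\sum_kc_k\nu_k$ over the spanner. Then $\|c\|_1\le B$, and $\sum_kc_k=1$ because all these vectors have total mass one. Let $\nu'=\sum_kc_k\nu_{jk}$, a signed vector of total mass one. By Lemma~\ref{lem:transfer},
\[
\|Q_j-\PP_j^j\nu'\|_{(j)}\le BC_0\eta=\frac{t}{16ABR^m}.
\]
Since $\phi_h(M_j,\omega_j)>t$, the $\ell_1$ distance from $\nu'$ to $\Delta(\cB)$ exceeds $t/2$. This distance is twice the negative mass of $\nu'$, so $\nu'(b)<-t/(4B)$ for some joint action $b$.

Row $b$ of $T_j^{-1}$ equals $\bigotimes_i\xi_i$, where $\xi_i$ is row $b_i$ of $T_{j,i}^{-1}$. These factors satisfy $\xi_i\in\cC_{j,i}$ and $\|\xi_i\|_\infty\le R$. By \eqref{eq:merged},
\[
\E_{q_j}\prod_i\xi_i(y_i)\le\nu'(b)+R^m\|q_j-T_j\nu'\|_1<-\frac t{4B}+\frac t{16B}<-\frac t{8B}.
\]
Dividing each factor by $R$ gives $v_{jj}>t'$.

\emph{Conclusion.} Each color has at most $B+C_d\,(t')^{-(d-1)/2}\log(2/t')$ members. For $t\ge\epsilon\ge1/K$, a star therefore has at most $\poly(n,A,\log K)\,\epsilon^{-(d-1)/2}$ members, while $\Lambda=\poly(n,A)$. The estimates for the net in Appendix~\ref{app:main} hold for this class too. Theorem~\ref{thm:star} with $\epsilon=K^{-2/(d+3)}$ completes the proof.
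\end{proof}

\end{document}
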